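# The Sharp Delay Dimension for Identifying Volume-Preserving Dynamics from Invariant Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system can be fitted to data by matching the invariant measures of several observables in time-delay coordinates. Botvinick-Greenhouse proved that, under mild conditions, a $d$-dimensional system is identified by $2d+2$ delay coordinates, $2d+1$ typical observables and a short trajectory. We determine how far the delay dimension can be lowered by adding smooth observables, for a smooth volume-preserving diffeomorphism $T$ of a closed manifold of dimension $d\ge3$.

First, $d-1$ coordinates are not enough. Suppose that no iterate of $T$ is the identity on a nonempty open set. For almost every finite family of smooth observables, we construct a smooth volume-preserving diffeomorphism that has exactly the same $(d-1)$-dimensional delay measures as $T$, but is neither ergodic nor conjugate to $T$. It can also match any given finite trajectory, and all joint laws of $d-1$ measurements within a given time horizon.

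Second, $d$ coordinates are enough. Suppose that the periodic orbits of period at most $d$ are hyperbolic with distinct multipliers. Then finitely many terms of any $C^2$-dense sequence of smooth observables determine $T$ among all volume-preserving $C^1$ diffeomorphisms, without trajectory data.

## 1 Introduction

The long-run statistics of a chaotic system are often more reliable than its individual trajectories. This has led to methods that fit a model by matching invariant measures [4]. An invariant measure $\mu$ does not determine the map $T$ that preserves it. Botvinick-Greenhouse [1], in part with Martin and Yang [2], therefore studied the joint law $\hat\mu^{(k)}_{(y,T)}$ of $k$ consecutive values of an observable $y$. Given observables $y_1,\dots,y_L$ and a metric $\mathcal D$ on probability measures, a model $S$ is fitted by minimizing

$$\mathcal J(S)=\mathcal D(S\#\mu,\mu)+\sum_{j=1}^L\mathcal D\Big(\hat\mu^{(k)}_{(y_j,S)},\hat\mu^{(k)}_{(y_j,T)}\Big);\tag{1}$$

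see [2, Algorithm 2]. For a $d$-dimensional system, [1, Theorem 5.2] gives uniqueness with $k=2d+2$ and $L=2d+1$, provided that $S$ also reproduces a short piece of a typical trajectory.

The parameters $k$ and $L$ have very different costs. Another observable adds one term to (1). Another delay raises the dimension in which measures must be estimated and compared. In embedding theory, delays and observables can be traded for one another [6]. It is therefore natural to ask whether many low-dimensional delay measures can replace a few high-dimensional ones.

We answer this question for smooth observables and smooth volume-preserving diffeomorphisms of closed manifolds of dimension $d\ge3$, under mild assumptions on periodic points.

| Delay dimension | Observables | Trajectory data | Is $T$ determined? |
|---|---|---|---|
| $2d+2$ | $2d+1$ typical ones | a short segment | Yes [1] |
| $d$ | finitely many from any dense sequence | none | Yes (Theorem 3.2) |
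| $d-1$ | any finite number of typical ones | any finite segment | No (Theorem 3.1) |

Our main result is the lower bound in the last row. It gives $C^\infty$ zeros of (1) that are periodic on an open set, even when $T$ is a mixing Anosov map or an ergodic rotation. Thus conjugacy and ergodicity, which long delay measures enforce [1, Section 5.2], are both lost. Irregular lags and delay vectors that mix different observables do not help.

Section 2 fixes the setting and reviews related work. Section 3 states and discusses the results, and Section 4 concludes. Full proofs are in the Appendix.

## 2 Background

### 2.1 Delay-Coordinate Invariant Measures

Throughout, smooth means $C^\infty$. Let $M$ be a closed manifold of dimension $d\ge3$, let $\mu$ be a probability measure with a smooth positive density, and let $T$ be a smooth diffeomorphism preserving $\mu$. For a map $S$ and an observable $y:M\to\mathbb R$, put

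$$\Psi^{(k)}_{(y,S)}=(y,\,y\circ S,\dots,y\circ S^{k-1}),\qquad \hat\mu^{(k)}_{(y,S)}=\Psi^{(k)}_{(y,S)}\#\mu .$$

We write $\mathrm{Per}$ for the set of periodic points of $T$ of period at most $d$.

**Assumption 2.1.** No iterate $T^p$ with $p\ge1$ is the identity on a nonempty open set.

**Assumption 2.2.** If $z\in\mathrm{Per}$ has minimal period $p$, then the eigenvalues of $DT^p(z)$ are distinct and none has modulus one.

Every ergodic $T$ satisfies Assumption 2.1. Both assumptions hold for ergodic torus rotations, and for hyperbolic toral automorphisms whose eigenvalues have distinct moduli.

### 2.2 Typical Observables

Call a subset of $C^\infty(M,\mathbb R^L)$ *algebraically generic* if it is defined by the non-vanishing of a nonzero polynomial in finitely many derivatives at finitely many points. Such a set is open, dense, and prevalent in the sense of [8].

In (1), the observables $Y=(y_1,\dots,y_L)$ are fixed before the optimizer chooses $S$. We therefore ask whether a given $Y$ separates $T$ from *all* competitors.

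Theorem 5.2 of [1] is phrased for a fixed pair $(S,T)$, but it also holds in this stronger sense. Take $m=2d+1$. Under the periodic-point hypothesis of [6], the maps $Y=(y_1,\dots,y_m)$ and $\Psi^{(m)}_{(y_j,T)}$ are injective for prevalent smooth $Y$. The support of $\hat\mu^{(m+1)}_{(y_j,T)}$ is then a graph. If $S$ has the same delay measures, the sequences $y_j(S^ix^*)$ and $y_j(T^ix^*)$ obey the same recursion of order $m$. Agreement at the first $m$ points of a dense orbit therefore forces $S=T$. This is the guarantee whose limits we study.

### 2.3 Related Work

The uniqueness theorems of [1, 2] rest on the embedding theorems of Takens [5] and of Sauer, Yorke and Casdagli [6]. Barański, Gutman and Śpiewak [7] showed that $d+1$ coordinates typically give injectivity on a set of full measure, and that $d$ coordinates need not. Failure of injectivity does not imply failure of identification. Indeed, Theorem 3.2 uses delay maps $M\to\mathbb R^d$, none of which is injective.

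Botvinick-Greenhouse and Yang [3] recover a diffeomorphism from its action on $2d+2$ generic densities. Their data are transported densities on $M$, rather than stationary laws of measurements. In the negative direction, finitely many linear projections do not determine a density [10], and finite Koopman models do not determine entropy among measurable automorphisms [9]. Here the competitor must match entire measures while remaining a smooth diffeomorphism of the same manifold.

Our lower bound follows Gromov's strategy [11, Section 2.3]: invert a generic underdetermined linear operator by a differential operator, then apply the iteration of Nash and Moser [12, 13]. The linear statement we need is related to the classical absence of abelian relations for generic webs [16], and we prove it directly. Closing an orbit and then altering its return map is a familiar device from $C^1$ dynamics [17].

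## 3 The Threshold for Unique Identification

### 3.1 Non-Uniqueness with $d-1$ Coordinates

**Theorem 3.1.** *Let $T$ satisfy Assumption 2.1, let $L,N\ge1$, and let $O\subseteq M$ be nonempty and open. For every $Y=(y_1,\dots,y_L)$ in an algebraically generic subset of $C^\infty(M,\mathbb R^L)$, there is a smooth $\mu$-preserving diffeomorphism $S$ with the following properties.*

1. *For all $j_1,\dots,j_{d-1}\in\{1,\dots,L\}$ and $i_1,\dots,i_{d-1}\in\{0,\dots,N\}$,*
$$\big(y_{j_r}\circ S^{i_r}\big)_{r=1}^{d-1}\#\mu=\big(y_{j_r}\circ T^{i_r}\big)_{r=1}^{d-1}\#\mu .$$
2. *$S=T$ outside $O$.*
3. *Some iterate of $S$ is the identity on a nonempty open set. In particular, $S$ is not ergodic and is not topologically conjugate to $T$.*

*For the same $Y$ and every finite $r$, there are also smooth $\mu$-preserving diffeomorphisms $S\ne T$, arbitrarily $C^r$-close to $T$, with properties 1 and 2.*

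The proof is in Appendix A.2. Its starting point is a dimension count. A function of $d$ variables has about $n^d$ derivatives of order at most $n$, while finitely many functions of $d-1$ variables have only $O(n^{d-1})$. This yields a local right inverse for the linearized constraints, so small errors in the measures can be corrected exactly. We then show that large shears confined to thin slabs cause only small, smooth errors. Such maps let us close a recurrent orbit and cancel its return map.

### 3.2 Uniqueness with $d$ Coordinates

The next result shows that $d-1$ cannot be replaced by $d$.

**Theorem 3.2.** *Let $y_1,y_2,\dots$ be smooth observables forming a dense subset of $C^2(M)$, and let $K\subseteq M\setminus\mathrm{Per}$ be compact. There is $L$ such that every $\mu$-preserving $C^1$ diffeomorphism $S$ with*

$$\hat\mu^{(d)}_{(y_j,S)}=\hat\mu^{(d)}_{(y_j,T)},\qquad 1\le j\le L,$$

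*equals $T$ on $K$. Under Assumption 2.2, the same conclusion holds with $K=M$.*

The proof is in Appendix A.3. Together, the theorems give an exact threshold.

**Corollary 3.1.** *Let $T$ satisfy Assumptions 2.1 and 2.2. Draw $y_1,y_2,\dots$ independently from a Gaussian measure with full support in $C^\infty(M)$. Almost surely, finitely many of the measures $\hat\mu^{(k)}_{(y_j,T)}$ determine $T$ among smooth $\mu$-preserving diffeomorphisms if and only if $k\ge d$.*

*Proof.* Almost surely the sequence is dense, so Theorem 3.2 applies. Jets at finitely many points have a nondegenerate Gaussian law. Hence, almost surely, Theorem 3.1 with $N=d$ and $O=M$ applies to $(y_1,\dots,y_L)$ for every $L$. Shorter delay measures are marginals of longer ones. ∎

### 3.3 Discussion

The set $O$ can avoid any given finite piece of trajectory. Thus the initial condition in [1, Theorem 5.2] does not restore uniqueness when $k<d$. By the last assertion of Theorem 3.1, restricting the search to a small $C^r$-neighborhood of $T$ does not restore it either.

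The competitor in Theorem 3.1 depends on the observables, and genericity refers to $C^\infty$ observables. We make no claim about prevalent observables in $C^1$. The number $L$ in Theorem 3.2 comes from a compactness argument and depends on $T$, $K$ and the sequence.

## 4 Conclusions

For the volume-preserving systems considered here, additional smooth observables lower the required delay dimension from $2d+2$ to $d$, and no further. Below $d$, a perfect fit to finitely many typical delay measures certifies neither the map, nor its conjugacy class, nor ergodicity. Two questions remain: how many observables are needed at $k=d$, and what replaces $d$ for a singular measure on a fractal attractor.

## A Appendix

### A.1 Standard Estimates

Let $\|f\|_r$ be the largest supremum of a partial derivative of $f$ of order at most $r$. For $r\ge1$ we use the following estimates; see [14, Part II] and [15, Appendix A]:

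$$\|fg\|_r\le C(\|f\|_r\|g\|_0+\|f\|_0\|g\|_r),\qquad \|f\|_r\le C\|f\|_0^{2/3}\|f\|_{3r}^{1/3},$$

$$\|f\circ g\|_r\le C(\|f\|_r+\|f\|_1\|Dg\|_{r-1}),\qquad \|D(g^{-1})\|_r\le C(1+\|Dg\|_r).$$

In the second line, $g$ is a diffeomorphism and $C$ also depends on a bound for $\|D(g^{\pm1})\|_0$. If $a$ is a fixed smooth function and $f$ takes values in a fixed compact subset of its domain, then $\|a\circ f\|_r\le C(1+\|f\|_r)$.

By Grönwall's inequality, the flow of a vector field $X$ with $\|X\|_1\le1$ satisfies $\|\varphi_s-\mathrm{id}\|_r\le C_r\|X\|_r$ for $0\le s\le1$. Finally, if $\|\varphi-\mathrm{id}\|_r\le1$, the chain rule gives

$$1+\|h\circ\varphi-\mathrm{id}\|_r\le(1+\|h-\mathrm{id}\|_r)(1+C_r\|\varphi-\mathrm{id}\|_r).\tag{2}$$

### A.2 Non-Uniqueness with $d-1$ Coordinates: Full Proofs

#### A.2.1 The Local Problem

Perturbing an orbit once changes its future measurements and leaves its past ones alone. We model this as follows.

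Let $I=I_-\sqcup I_+$ be a finite set with $|I|\ge d-1$, and let $v=(v_-,v_+):\mathbb R^d\to\mathbb R^I$ be smooth. Let $\mathrm{Diff}$ be the group of smooth, compactly supported, volume-preserving diffeomorphisms of $\mathbb R^d$. For $h\in\mathrm{Diff}$, put

$$v^h=(v_-,v_+\circ h),\qquad \mathcal E_v(h)=\int\big(\Phi\circ v^h-\Phi\circ v\big)\,dx .$$

We regard $\mathcal E_v(h)$ as a functional of $\Phi$. Here and below, **$\Phi$ ranges over the smooth functions on $\mathbb R^I$ that depend on at most $d-1$ coordinates.** Thus $\partial^\gamma\Phi=0$ whenever $|\operatorname{supp}\gamma|\ge d$. We have

$$\mathcal E_v(h\circ h')=\mathcal E_v(h)+\mathcal E_{v^h}(h'),\tag{3}$$

and the last term equals $\mathcal E_v(h')$ if the supports are disjoint.

Let $\Gamma$ be the set of $\gamma\in\{0,1,2\}^I$ whose support meets both $I_-$ and $I_+$. For a family $\theta=(\theta_\gamma)_{\gamma\in\Gamma}$ of smooth compactly supported functions, put

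$$\mathcal R_v\theta=\sum_{\gamma\in\Gamma}\int\theta_\gamma\,(\partial^\gamma\Phi)\circ v\,dx .$$

A coordinate plane $(x_p,x_q)$ defines the bracket $\{f,g\}=\partial_pf\,\partial_qg-\partial_qf\,\partial_pg$. A Hamiltonian $H\in C_c^\infty(\mathbb R^d)$ defines the vector field $f\mapsto\{f,H\}$. Its flow preserves volume, the bracket, and the other $d-2$ coordinates. Unless stated otherwise, $(p,q)=(1,2)$. Put

$$\Lambda_v\Phi=\sum_{i\in I_-,\ l\in I_+}\{v_i,v_l\}\,(\partial_i\partial_l\Phi)\circ v,\qquad \mathcal L_vH=\int H\,\Lambda_v\Phi\,dx .$$

Integration by parts gives

$$\int\sum_{l\in I_+}\big((\partial_l\Phi)\circ v\big)\{v_l,H\}\,dx=\int H\sum_{l\in I_+}\{(\partial_l\Phi)\circ v,\,v_l\}\,dx=\mathcal L_vH,$$

because the terms with both indices in $I_+$ cancel by antisymmetry. If $\varphi_s$ is the flow of a time-dependent Hamiltonian $H_s$, then $\partial_s(f\circ\varphi_s)=\{f\circ\varphi_s,H_s\circ\varphi_s\}$. Hence

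$$\mathcal E_v(\varphi_1)=\int_0^1\mathcal L_{v^{\varphi_s}}(H_s\circ\varphi_s)\,ds.\tag{4}$$

#### A.2.2 Inverting the Linearization

**Lemma A.1.** *There are a nonzero polynomial $Q(v)$ in the derivatives of $v$ of positive order, and a linear differential operator $\mathcal G_v$, such that*

$$\mathcal L_v(\mathcal G_v\theta)=\mathcal R_v\theta$$

*whenever $Q(v)\ne0$ on $\operatorname{supp}\theta$. The coefficients of $\mathcal G_v$ are fixed polynomials in these derivatives and $1/Q(v)$.*

*Proof.* Let $\mathbb K$ be the field of real rational functions in indeterminates $U_{i,\tau}$, where $i\in I$ and $\tau\in\mathbb N^d\setminus\{0\}$. The indeterminate $U_{i,\tau}$ stands for $\partial^\tau v_i$. Define derivations of $\mathbb K$ by $D_pU_{i,\tau}=U_{i,\tau+e_p}$.

Let $\mathcal M$ be the quotient of $\mathbb K[\xi_i:i\in I]$ by the ideal generated by all products of $d$ distinct variables. The monomial $\xi^\gamma$ stands for $(\partial^\gamma\Phi)\circ v$. By the chain rule, differentiation in $x_p$ corresponds to the commuting operators

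$$\nabla_p=D_p+\sum_iU_{i,e_p}\xi_i .$$

The function $\Lambda_v\Phi$ corresponds to

$$\Lambda=\sum_{i\in I_-,\ l\in I_+}(U_{i,e_1}U_{l,e_2}-U_{i,e_2}U_{l,e_1})\,\xi_i\xi_l .$$

Let $\mathcal N$ be the $\mathbb K$-span of all $\nabla^\sigma\Lambda$. It is stable under each $\nabla_p$.

For $\tau\ne0$, let $\delta_{i,\tau}=\partial/\partial U_{i,\tau}$ act on coefficients. Let $\delta_{i,0}$ be multiplication by $\xi_i$, and let $\delta_{i,\tau}=0$ if $\tau$ has a negative entry. The definitions give

$$\delta_{i,\tau}\nabla_p=\nabla_p\delta_{i,\tau}+\delta_{i,\tau-e_p}.\tag{5}$$

We claim that $\mathcal N$ is stable under every $\delta_{i,\tau}$. Fix $i$ and define

$$\Theta:\mathcal N\to(\mathcal M/\mathcal N)[\zeta_1,\dots,\zeta_d],\qquad \Theta(m)=\sum_\tau\zeta^\tau\,(\delta_{i,\tau}m\bmod\mathcal N).$$

The sum is finite. The map $\Theta$ is $\mathbb K$-linear, since the extra term in the product rule is a multiple of $m\in\mathcal N$. By (5),

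$$\Theta(\nabla_pm)=(\nabla_p+\zeta_p)\Theta(m).$$

Suppose that $\Theta(m)\ne0$, and let $P$ be its homogeneous part of highest degree in $\zeta$. Then $\Theta(\nabla^\sigma m)$ has highest part $\zeta^\sigma P$. A nontrivial $\mathbb K$-linear relation among the $\nabla^\sigma m$ would give $R(\zeta)P=0$ for some nonzero $R\in\mathbb K[\zeta]$. This is impossible, because $(\mathcal M/\mathcal N)[\zeta]$ is a free $\mathbb K[\zeta]$-module.

So the $\binom{n+d}{d}$ elements $\nabla^\sigma m$ with $|\sigma|\le n$ are independent. However, they lie in the span of the monomials of degree at most $n+\deg m$ that involve at most $d-1$ variables. There are only $O(n^{d-1})$ such monomials. This contradiction proves the claim.

For $i\in I_-$ and $l\in I_+$, it follows that $\xi_i\xi_l=\delta_{i,e_1}\delta_{l,e_2}\Lambda$ lies in $\mathcal N$. So do its multiples by monomials. Thus for each $\gamma\in\Gamma$ there is a finite expansion

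$$\xi^\gamma=\sum_\sigma c_{\gamma\sigma}\nabla^\sigma\Lambda,\qquad c_{\gamma\sigma}\in\mathbb K .$$

Let $Q$ be a common denominator of the $c_{\gamma\sigma}$. Wherever $Q(v)\ne0$, we have $(\partial^\gamma\Phi)\circ v=\sum_\sigma c_{\gamma\sigma}(v)\,\partial^\sigma(\Lambda_v\Phi)$. Integration by parts proves the lemma with

$$\mathcal G_v\theta=\sum_{\gamma,\sigma}(-\partial)^\sigma\big(c_{\gamma\sigma}(v)\theta_\gamma\big).\qquad∎$$

**Definition A.1.** A smooth map $u$ from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^I$ is *regular* if $Q(u)(0)\ne0$ and all $(d-1)\times(d-1)$ minors of $A=Du(0)$ are nonzero.

#### A.2.3 Correcting a Small Error

Fix a regular $u$ and a coordinate $x_o$. We call the hyperplanes $x_o=\text{const}$ *slices*. Let $D'$ denote the derivative along slices, and let $A'$ be the corresponding submatrix of $A$. The next lemma changes the base map of $\mathcal R_v\theta$ without differentiating $\theta$.

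**Lemma A.2.** *There are $\varepsilon_0,C_0>0$, depending only on $A$, with the following property. Let $v,w:\mathbb R^d\to\mathbb R^I$ be smooth, with bounded derivatives of every positive order. Suppose that*

$$\|D'v-A'\|_0,\ \|D'w-A'\|_0\le\varepsilon_0,\qquad \|v-w\|_0+\|Dv\|_1+\|Dw\|_1\le C_1 .$$

*Then for every $\theta$ there is $\tilde\theta$ with $\mathcal R_v\theta=\mathcal R_w\tilde\theta$ and*

$$\|\tilde\theta\|_r\le C(r,A,C_1)\Big(\|\theta\|_r+\|\theta\|_1\big(\|Dv\|_r+\|Dw\|_r\big)\Big),\qquad r\ge1 .$$

*Each point of $\operatorname{supp}\tilde\theta$ is within $C_0\|v-w\|_0$ of a point of $\operatorname{supp}\theta$ in the same slice. The construction depends smoothly on parameters.*

*Proof.* We treat one component $\theta_\gamma$ at a time, by downward induction on $|\operatorname{supp}\gamma|$. If this number is at least $d$, the functional is zero.

Otherwise choose $W\supseteq\operatorname{supp}\gamma$ with $|W|=d-1$. The matrix $A'_W$ is invertible. For small $\varepsilon_0$, both $v_W$ and $w_W$ therefore map each slice diffeomorphically onto $\mathbb R^W$. Put

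$$g=(v_W,x_o)^{-1}\circ(w_W,x_o),\qquad \bar v=v\circ g,\qquad \bar\theta=(\theta_\gamma\circ g)\det Dg .$$

Then $g$ preserves each slice and $\bar v_W=w_W$. With $C$ depending only on $A$,

$$\|g-\mathrm{id}\|_0+\|\bar v-w\|_0\le C\|v-w\|_0,\qquad \|D'\bar v-A'\|_0\le C\varepsilon_0 .$$

A change of variables and the fundamental theorem of calculus give

$$\int\theta_\gamma\,\partial^\gamma\Phi(v)\,dx=\int\bar\theta\,\partial^\gamma\Phi(w)\,dx+\sum_{i\notin W}\int_0^1\!\!\int\bar\theta\,(\bar v_i-w_i)\,\partial^{\gamma+e_i}\Phi\big(w+s(\bar v-w)\big)\,dx\,ds .$$

Each $\gamma+e_i$ here belongs to $\Gamma$ and has larger support than $\gamma$. Apply the induction hypothesis with $w+s(\bar v-w)$ in place of $v$, and integrate in $s$.

By Appendix A.1, $\|Dg\|_r$ and $\|D\bar v\|_r$ are at most $C(1+\|Dv\|_r+\|Dw\|_r)$. Consequently $\bar\theta$ and $\bar\theta(\bar v_i-w_i)$ satisfy the asserted estimate. The induction has at most $d$ levels, so the constants need only finitely many adjustments. ∎

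Modify $u$ outside a small ball, so that it is defined on $\mathbb R^d$, is affine outside a compact set, and satisfies $\|Du-A\|_0\le\varepsilon_0/4$. Fix a ball $B_\rho$ about $0$ on whose closure $u$ is unchanged and $Q(u)\ne0$. The radius $\rho$ may be as small as we wish.

Let $\ell\ge3$ be any integer bounding the order of $\mathcal G_v$ and the orders of the derivatives of $v$ occurring in $Q$ and $\mathcal G_v$. Put $\alpha=2\ell+6$ and $b=10\alpha$.

**Proposition A.1.** *Let $K\subset K'\subseteq B_\rho$, with $K$ compact and $K'$ open, and let $\varepsilon>0$. If $\theta^0$ is supported in $K$ and $\|\theta^0\|_b$ is sufficiently small, there is $h\in\mathrm{Diff}$, supported in $K'$, such that*

$$\mathcal E_u(h)=\mathcal R_u\theta^0,\qquad \|h-\mathrm{id}\|_\ell\le\varepsilon .$$

*Proof.* Decrease $\varepsilon$ so that $\|h-\mathrm{id}\|_\ell\le2\varepsilon$ has three consequences: $h-\mathrm{id}$ is $\frac12$-Lipschitz, $\|Du^h-A\|_0\le\varepsilon_0$, and $|Q(u^h)|$ has a fixed positive lower bound on $B_\rho$.

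Choose a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,b$. Let $\Pi_\lambda$ be convolution with this kernel at scale $1/\lambda$. Then

$$\|\Pi_\lambda f\|_{r+r'}\le C\lambda^{r'}\|f\|_r,\qquad \|f-\Pi_\lambda f\|_1\le C\lambda^{1-b}\|f\|_b .$$

Let $\lambda_n=\lambda_0^{(3/2)^n}$, with $\lambda_0$ large. At stage $n$ we have a pair $(h,\theta)$. Write

$$\lambda=\lambda_n,\qquad v=u^h,\qquad m_r=1+\|\theta\|_r+\|h-\mathrm{id}\|_{r+\ell}.$$

We maintain

$$\mathcal E_u(h)+\mathcal R_v\theta=\mathcal R_u\theta^0,\qquad \|\theta\|_1\le\lambda^{-4\alpha},\qquad m_b\le\lambda^{2\alpha}.\tag{6}$$

We also keep $\|h-\mathrm{id}\|_\ell\le\varepsilon$ and keep all supports in a fixed compact neighborhood of $K$ in $K'$. The pair $(\mathrm{id},\theta^0)$ starts the induction if $\|\theta^0\|_b\le\lambda_0^{-4\alpha}$. The constants $C$ and $C_r$ below do not depend on $n$ or $\lambda_0$.

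*The step.* Put $G=\mathcal G_v\Pi_\lambda\theta$ and $H=\Pi_\lambda G$. Let $\varphi_s$ be the flow of $H$, let $v_s=v^{\varphi_s}$, and set $h^+=h\circ\varphi_1$. Appendix A.1 gives $\|G\|_0\le C\lambda^\ell\|\theta\|_1$ and $\|G\|_r\le C_r\lambda^\ell m_r$. Hence

$$\|H\|_3^2\le C\lambda^{-7\alpha},\qquad \|H\|_{\ell+1}\le C\lambda^{-3\alpha},\tag{7}$$

$$\|H\|_{r+\ell+1}+\|h\circ\varphi_s-\mathrm{id}\|_{r+\ell}\le C_r\lambda^{2\ell+1}m_r .\tag{8}$$

Since $H\circ\varphi_s=H$, equations (3), (4) and Lemma A.1 show that the new error is

$$\mathcal R_u\theta^0-\mathcal E_u(h^+)=\mathcal R_v(\theta-\Pi_\lambda\theta)+\mathcal L_v(G-H)-\int_0^1(1-s)\,\partial_s(\mathcal L_{v_s}H)\,ds .$$

Each term, or integrand, has the form $\mathcal R_{v_s}\vartheta$ for some $s$. In the second, the components of $\vartheta$ are $(G-H)\{v_i,v_l\}$. In the third, they are linear combinations of

$$H\{v_i,\{v_{s,l},H\}\}\quad\text{and}\quad H\{v_i,v_{s,l}\}\{v_{s,l'},H\},$$

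attached to $e_i+e_l$ and $e_i+e_l+e_{l'}$ respectively. In all cases,

$$\|\vartheta\|_1\le C\big(\lambda^{1+\ell-b}m_b+\|H\|_3^2\big)\le C\lambda^{-7\alpha},\qquad \|\vartheta\|_r\le C_r\lambda^{2\ell+1}m_r .$$

Apply Lemma A.2 with $w=v_1=u^{h^+}$. The new error becomes $\mathcal R_{v_1}\theta^+$, where

$$\|\theta^+\|_1\le C\lambda^{-7\alpha},\qquad m_r^+\le C_r\lambda^{\alpha-5}m_r .\tag{9}$$

For large $\lambda_0$, this gives (6) at stage $n+1$.

The supports grow by at most $2/\lambda_n+C\lambda_n^{-3\alpha}$ at this step. The sum of these numbers tends to zero as $\lambda_0\to\infty$, so the support condition persists. By (2) and (7), so does the bound $\|h-\mathrm{id}\|_\ell\le\varepsilon$.

*Convergence.* For each fixed $r$, (9) shows that $m_r/\lambda_n^{2\alpha}$ is bounded in $n$. By (7) and (8), the Hamiltonian at stage $n$ satisfies $\|H\|_0=O(\lambda_n^{-3\alpha})$ and $\|H\|_{3r}=O(\lambda_n^{3\alpha})$. Interpolation gives $\|H\|_r=O(\lambda_n^{-\alpha})$, which is summable.

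The maps $h$ therefore converge uniformly and, by (2), are bounded in every $C^r$. So they converge in $C^\infty$ to an element of $\mathrm{Diff}$. Passing to the limit in (6) completes the proof. ∎

#### A.2.4 Prescribing a Germ

Call a smooth volume-preserving germ *elementary* if it has one of the following forms:

- a translation $x\mapsto x+\beta e_p$, at any point;
- a shear $x\mapsto x+\beta x_oe_p$ with $o\ne p$, at $0$;
- a germ at $0$ that fixes $0$, is tangent to the identity, and changes at most two coordinates.

**Lemma A.3.** *There is $c=c(d)$ such that every smooth germ $f$ at a point $z'$, with $f(z')=0$ and $\det Df\equiv1$, is a composition $f_c\circ\dots\circ f_1$ of elementary germs. Each coordinate of each intermediate point equals $0$ or the corresponding coordinate of $z'$.*

*Proof.* Move $z'$ to $0$ by $d$ translations, one coordinate at a time. By Gaussian elimination, $Df(z')$ is a product of a bounded number of shears. It remains to factor a germ $g$ at $0$ that is tangent to the identity.

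Suppose that $g$ preserves $x_1,\dots,x_{q-1}$, where $1\le q\le d-2$. Near $0$, solve the non-characteristic linear problem

$$\partial_qg_q\,\partial_{q+1}\psi-\partial_{q+1}g_q\,\partial_q\psi=1,\qquad \psi|_{x_{q+1}=0}=0 .$$

The germ $\varphi$ that replaces $(x_q,x_{q+1})$ by $(g_q,\psi)$ is elementary, and $g\circ\varphi^{-1}$ preserves $x_1,\dots,x_q$. After $d-2$ such steps, the remaining germ is elementary. Pad with identity germs if necessary. ∎

The next proposition allows shears of any size.

**Proposition A.2.** *For $u$ and $B_\rho$ as above, there is $\eta>0$ with the following property. Let $f$ be an elementary germ at $a$, with $|a|,|f(a)|<\eta$. Let $Z$ be a finite set of points, each differing from $a$ in every coordinate. Then there is $h\in\mathrm{Diff}$, supported in $B_\rho$, such that*

$$\mathcal E_u(h)=0,\qquad h=f\text{ near }a,\qquad h=\mathrm{id}\text{ near }Z .$$

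*Proof.* Fix a small $\varepsilon>0$, depending only on $A$ and $\rho$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$.

*Step 1: a Hamiltonian that is small along slices.* We find distinct indices $p,q,o$ and a Hamiltonian $H_s$ for the plane $(x_p,x_q)$, supported in $B_{\rho/2}$, whose time-one map equals $f$ near $a$. Its restriction to every slice $x_o=t$ with $t$ near $a_o$ will have $C^2$ norm at most $\varepsilon$.

For a translation, take $H=\beta x_q\chi(2|x|/\rho)$. This works for small $\eta$, since $|\beta|<2\eta$. For a shear, take $H=\beta x_ox_q\chi(2|x|/\rho)$, which vanishes on the slice $x_o=0$.

For a germ of the third kind, use the isotopy $x\mapsto f(sx)/s$, which extends smoothly by the identity at $s=0$. Its velocity field is tangent to the $(x_p,x_q)$-planes, divergence-free, and $O(|x|^2)$. It therefore has a local Hamiltonian that is $O(|x|^3)$. Cutting this off at a small enough scale makes its $C^2$ norm less than $\varepsilon$.

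Choose an open interval $J\ni a_o$, of length at most $\varepsilon$, on which the slice bound holds and which contains no $o$-th coordinate of a point of $Z$.

*Step 2: restriction to a thin slab.* For small $\delta>0$, let $\varphi_s$ be the flow of

$$H^\delta_s=\chi\big((x_o-a_o)/\delta\big)H_s .$$

We still have $\varphi_1=f$ near $a$. On each slice, the Hamiltonian has merely been multiplied by a constant in $[0,1]$. Along slices, $\varphi_s$ is therefore $O(\varepsilon)$-close to the identity in $C^1$, and its derivatives of each order are bounded independently of $\delta$.

Choose $\kappa_0\in C_c^\infty(J\setminus\{a_o\})$ with integral one. Choose $\kappa_1\in C_c^\infty(J)$ with values in $[0,1]$ and equal to one on $\operatorname{supp}\kappa_0$. Write $x=(x',x_o)$. For $|t-a_o|\le\delta$, $i\in I_-$ and $l\in I_+$, define

$$v^{s,t}(x)=u(x)+\kappa_1(x_o)\big(u^{\varphi_s}(x',t)-u(x)\big),$$

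$$\theta^{s,t}_{e_i+e_l}(x)=\kappa_0(x_o)\,\Big[(H_s^\delta\circ\varphi_s)\{u_i,u_l\circ\varphi_s\}\Big](x',t).$$

Set the other components of $\theta^{s,t}$ to zero. By (4) and Fubini's theorem,

$$\mathcal E_u(\varphi_1)=\int_{a_o-\delta}^{a_o+\delta}\int_0^1\mathcal R_{v^{s,t}}\theta^{s,t}\,ds\,dt .$$

Here $t$ is only a parameter, so every $C^r$ norm of $Dv^{s,t}$ and $\theta^{s,t}$ is bounded uniformly in $s,t,\delta$. Also,

$$\|v^{s,t}-u\|_0\le C\varepsilon,\qquad \|D'v^{s,t}-A'\|_0\le\varepsilon_0/4+C\varepsilon,$$

with $C$ depending only on $A$. Since $\varepsilon$ is small, Lemma A.2 applies with $w=u$. It gives $\mathcal E_u(\varphi_1)=\mathcal R_u\theta$, where $\|\theta\|_b=O(\delta)$ and $\theta$ is supported in

$$K=\overline{B}_{3\rho/4}\cap\{x_o\in\operatorname{supp}\kappa_0\}.$$

*Step 3: correction.* The set $K$ does not depend on $\delta$. Fix a neighborhood $K'$ of $K$ whose closure lies in $B_\rho\cap\{x_o\in J\setminus\{a_o\}\}$. For small $\delta$, the support of $\varphi_1$ misses $K'$. Proposition A.1 then gives $h'$, supported in $K'$, with $\mathcal E_u(h')=-\mathcal R_u\theta$. By (3), $h=\varphi_1\circ h'$ has the required properties. ∎

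#### A.2.5 Proof of Theorem 3.1

Increase $N$, if necessary, so that $2NL\ge d-1$.

*The generic set.* By Poincaré recurrence, the recurrent points form a dense $G_\delta$ set. By Assumption 2.1 and Baire's theorem, there is a recurrent, non-periodic point $z\in T(O)$.

Choose coordinates centered at $z$ in which $\mu$ is Lebesgue measure. Rotate them so that any two distinct points of the orbit of $z$ in the chart differ in every coordinate. The orbit is countable, so almost every rotation achieves this.

Let $c$ be as in Lemma A.3. Choose times $0<n_1<\dots<n_c$, with gaps larger than $N$, such that $T^{n_s}z\in T(O)$. Let $\Omega$ be a ball about $z$ so small that $T^{n_s}\Omega\subset T(O)$ for all $s$, and the sets $T^i\Omega$ for $0\le i\le n_c+N$ are pairwise disjoint.

Let $I$ consist of the pairs $(j,i)$ with $1\le j\le L$ and $-N\le i<N$, and let $I_-$ consist of those with $i<0$. On $\Omega$, define

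$$u^{(s)}_{(j,i)}=y_j\circ T^{n_s+i},\qquad 1\le s\le c .$$

Since $z$ is not periodic, every finite jet of $u^{(s)}$ at $0$ is attained by some $Y$. Regularity of $u^{(s)}$ is thus the non-vanishing of a nonzero polynomial in jets of $Y$. The product of these $c$ polynomials defines our generic set. Fix $Y$ in it.

*The map $S$.* Choose $\eta$ so that Proposition A.2 applies to every $u^{(s)}$, with supports in $\Omega$. Choose $p>n_c$ such that $z'=T^pz\in\Omega$ satisfies $|z'|<\eta$, and put

$$Z=\Omega\cap\{T^iz:0<i<p\}.$$

Let $R$ be the identity or a coordinate reflection, chosen so that the germ $f=R\circ T^{-p}$ at $z'$ preserves orientation. Factor $f=f_c\circ\dots\circ f_1$ by Lemma A.3. By our choice of coordinates, each intermediate point differs in every coordinate from each point of $Z$.

Let $h_s$ be given by Proposition A.2 for $u^{(s)}$, $f_s$ and $Z$. Define $h=T^{n_s}h_sT^{-n_s}$ on $T^{n_s}\Omega$ and $h=\mathrm{id}$ elsewhere. Set

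$$S=h\circ T .$$

This is a smooth $\mu$-preserving diffeomorphism with property 2.

*Property 1.* Let $\phi\in C^\infty(\mathbb R^{d-1})$. A segment $Tx,\dots,T^Nx$ meets $\bigcup_sT^{n_s}\Omega$ at most once. If it misses this set, then $S^ix=T^ix$ for $0\le i\le N$. Otherwise $T^tx=T^{n_s}x'$ for unique $t\in\{1,\dots,N\}$, $s$ and $x'\in\Omega$. In that case,

$$S^ix=\begin{cases}T^{n_s+i-t}x',&0\le i<t,\\ T^{n_s+i-t}h_s(x'),&t\le i\le N.\end{cases}$$

Let $\Phi_t$ be the function on $\mathbb R^I$ obtained by applying $\phi$ to the coordinates $(j_r,i_r-t)$, $1\le r\le d-1$. Since $T$ preserves $\mu$,

$$\int\phi\big((y_{j_r}\circ S^{i_r})_r\big)\,d\mu-\int\phi\big((y_{j_r}\circ T^{i_r})_r\big)\,d\mu=\sum_{s=1}^c\sum_{t=1}^N\mathcal E_{u^{(s)}}(h_s)[\Phi_t]=0 .$$

*Property 3.* For $x$ near $z'$,

$$S^{n_c}x=T^{n_c}h_c\cdots h_1x=T^{n_c}f(x),$$

and $f(x)$ is near $z$. If $n_c<i\le p$ and $T^iz\in T^{n_s}\Omega$, then $T^{i-n_s}z\in Z$. So $h$ is the identity near $T^iz$ for all $n_c<i\le p$.

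Therefore $S^p=T^pRT^{-p}$ near $z'$. This germ fixes $z'$ and is an involution, so $S^{2p}=\mathrm{id}$ near $z'$. The orbit of a tiny ball about $z'$ is an invariant set of small positive measure, so $S$ is not ergodic. Assumption 2.1 excludes conjugacy to $T$.

*Nearby competitors.* Take $\ell\ge r$ and $h_s=\mathrm{id}$ for $s>1$. Construct $h_1$ as in Proposition A.2 from a translation by $\beta\ne0$ at $0$, with $Z=\emptyset$. Keep $J,\kappa_0,\kappa_1,K'$ and $\delta$ fixed, and let $\beta\to0$. Then $\varphi_1\to\mathrm{id}$ in $C^\infty$ and $\|\theta\|_b=O(|\beta|)$. By Proposition A.1, we can arrange that $h_1\to\mathrm{id}$ in $C^r$. Properties 1 and 2 hold as before. ∎

### A.3 Uniqueness with $d$ Coordinates: Full Proofs

Throughout this section, $S_n$ is any sequence of $\mu$-preserving $C^1$ diffeomorphisms such that $S_n$ and $T$ have the same $d$-dimensional delay measures for $y_1,\dots,y_n$. Write

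$$\Psi_y=\Psi^{(d)}_{(y,T)},\qquad \Psi_{y,n}=\Psi^{(d)}_{(y,S_n)},\qquad g_{i,n}=T^{-i}S_n^i .$$

**Lemma A.4.** *$S_n\to T$ uniformly.*

*Proof.* Suppose that $x_n\to x$ and $S_nx_n\to w$ along a subsequence. The measure $\mu$ has full support. Comparing the supports of two-dimensional delay measures shows that, for each $y=y_j$, there is $\zeta\in M$ with

$$(y(x),y(w))=(y(\zeta),y(T\zeta)).$$

By density and compactness, this holds for every continuous $y$. Choose $y$ with a unique maximum at $x$ and, if $Tx\ne x$, a unique minimum at $Tx$. Then $\zeta=x$ and $w=Tx$. ∎

Now fix $z\notin\mathrm{Per}$. Let $\Omega$ be a coordinate ball about $z$ in which $\mu$ is Lebesgue measure, with $\Omega,T\Omega,\dots,T^d\Omega$ pairwise disjoint. Put $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

**Lemma A.5.** *Let $x\ne x'$ lie in $\Omega$. Let $F,F'$ be germs of smooth local diffeomorphisms at $x,x'$, with opposite orientations and $F(x)=F'(x')=\mathbf 1$. There is a smooth $y$ such that $\Psi_y$ has these germs and $\Psi_y^{-1}(\mathbf 1)=\{x,x'\}$.*

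*Proof.* Let $\beta\geq0$ be smooth, with negative derivative on $[0,r^2)$ and vanishing on $[r^2,\infty)$, where $r$ is small. The map

$$t\mapsto\beta(|t|^2)(1,t_1,\dots,t_{d-1})$$

takes the value $(\beta(0)/2,0,\dots,0)$ at exactly two points. Both are regular, with opposite orientations. Compose with a linear isomorphism that sends this value to $\mathbf 1$.

By the disc theorem [18], two orientation-preserving germs in a ball, with distinct sources and distinct targets, extend to a compactly supported diffeomorphism of the ball. Precomposing with such a diffeomorphism gives a compactly supported map $(f_0,\dots,f_{d-1})$ on $\Omega$. It has the germs $F,F'$ and no other preimage of $\mathbf 1$.

Define $y=f_i\circ T^{-i}$ on $T^i\Omega$ for $0\le i<d$, and $y=0$ elsewhere. Since $y=0$ on $T^d\Omega$, some component of $\Psi_y$ vanishes at each point outside $\Omega$. ∎

After a $C^1$-small perturbation of this $y$, the fiber through $x$ still consists of two regular points, and the second varies continuously.

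**Lemma A.6.** *For $0\le i<d$, $g_{i,n}\to\mathrm{id}$ in $C^1$ on compact subsets of $\Omega$.*

*Proof.* Let $x_n\to x\in\Omega$ along any subsequence, and put $G_{i,n}=Dg_{i,n}(x_n)$. Then $|\det G_{i,n}|=1$ and $G_{0,n}=\mathrm{Id}$. On row vectors, define the nonzero multilinear form

$$P_n(\xi_0,\dots,\xi_{d-1})=\det(\xi_0G_{0,n},\dots,\xi_{d-1}G_{d-1,n}).$$

Passing to a further subsequence, assume that $P_n/|P_n|\to P\ne0$ and $G_{i,n}/|G_{i,n}|\to G_i\ne0$.

Take $y=y_j$ such that $\Psi_y(x)$ is a regular value of $\Psi_y$. The delay measure has bounded density near this value. A $C^1$ map sends a ball of radius $r$ about a critical point to a set of volume $o(r^d)$. Hence, for large $n$, $\Psi_{y,n}$ has no critical point in a fixed small ball about $x$. Its Jacobian has constant sign there. By Lemma A.4 and stability of the degree, this is the sign of $\det D\Psi_y(x)$.

Let $\xi=(\xi_i)$ be the rows of $D\Psi_y(x)$. The Jacobian of $\Psi_{y,n}$ at $x_n$ is $P_n(\xi^n)$, where

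$$\xi^n_i=d(y\circ T^i)(g_{i,n}x_n)\to\xi_i .$$

Thus $P(\xi)\det\xi\ge0$. By Lemma A.5 and density of the $y_j$, this holds for a dense set of $\xi$, and hence for all $\xi$.

Every singular matrix is a limit of matrices with either sign of determinant. So $P$ vanishes on singular matrices. It is therefore alternating, and is a nonzero multiple of the determinant.

For $i\ge1$, the form $P_n$ vanishes when $\xi_0=\xi_iG_{i,n}/|G_{i,n}|$. In the limit, $\xi_iG_i$ is a multiple of $\xi_i$ for every $\xi_i$. So $G_i$ is scalar. Since $|\det G_{i,n}|=1$, we get $G_{i,n}\to\pm\mathrm{Id}$.

Thus $Dg_{i,n}$ approaches $\{\pm\mathrm{Id}\}$ uniformly on closed balls in $\Omega$. Connectedness and Lemma A.4 exclude $-\mathrm{Id}$. ∎

**Lemma A.7.** *If $V\subset\Omega$ is a closed ball about $z$, then $S_n=T$ on $V$ for all large $n$.*

*Proof.* Put

$$\Delta_n(x)=\big(g_{i,n}(x)-x,\ Dg_{i,n}(x)-\mathrm{Id}\big)_{1\le i<d},\qquad \omega_n=\max_V|\Delta_n|.$$

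By Lemma A.6, $\omega_n\to0$. Suppose that $\omega_n>0$ along a subsequence. We may assume that the maximum is attained at $x_n\to x$, and that

$$\Delta_n(x_n)/\omega_n\to\Delta=(b_i,B_i)_i\ne0 .$$

Volume preservation gives $\operatorname{tr}B_i=0$.

For a local diffeomorphism $F=(F_0,\dots,F_{d-1})$ at $x$, define

$$\mathcal A_{F,x}(\Delta)=\operatorname{div}\Big(\sum_{i\ge1}dF_i(X_i)\frac{\partial}{\partial F_i}\Big)(x),$$

where $X_i$ is a vector field with value $b_i$ and derivative $B_i$ at $x$. This linear functional depends continuously on the $2$-jet of $F$. It is unchanged when $F$ is translated or multiplied by a nonzero scalar.

Take $y=y_j$ whose fiber through $x$ consists of two regular points $x,x'$, with $x'$ in the interior of $V$. Near these points, write $\Psi_{y,n}=\Psi_y\circ\tilde g_n$, where $\tilde g_n\to\mathrm{id}$ in $C^1$. The Jacobian of $\tilde g_n$ at $t$ is a smooth function of $t$ and $\Delta_n(t)$. Taylor expansion gives

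$$\det D\tilde g_n(t)=1+\mathcal A_{\Psi_y,t}(\Delta_n(t))+O(|\Delta_n(t)|^2).$$

By Lemmas A.4 and A.6, for large $n$ both delay maps have exactly two regular sheets over a fixed neighborhood of $\Psi_y(x)$. Let $\{x_n,x_n'\}$ be the fiber of $\Psi_{y,n}$ through $x_n$, and put $J=|\det D\Psi_y|$. Equality of the two continuous densities at $\Psi_{y,n}(x_n)$ gives

$$\sum_{t\in\{x_n,x_n'\}}\frac1{J(\tilde g_nt)}\left(\frac1{\det D\tilde g_n(t)}-1\right)=0 .$$

Since $x_n'\to x'$, we have $|\Delta_n(x'_n)|\le\omega_n$ for large $n$. Dividing by $\omega_n$ and taking the limit yields

$$|\mathcal A_{\Psi_y,x}(\Delta)|\le\frac{J(x)}{J(x')}\,\|\mathcal A_{\Psi_y,x'}\| .$$

By $C^2$-density, this inequality also holds for the observables of Lemma A.5 with $x'$ interior to $V$. Take any germ $F$ at $x$ with $F(x)=\mathbf 1$. Take $F'(t)=\mathbf 1+\lambda R(t-x')$, where $R$ is orthogonal with the opposite orientation. Letting $\lambda\to\infty$ gives $\mathcal A_{F,x}(\Delta)=0$. By translation invariance, this holds for every $F$.

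Choose any affine coordinates $(t_0,\dots,t_{d-1})$ centered at $x$, and consider $F=(t_0+\psi,t_1,\dots,t_{d-1})$. For $i\ge1$,

$$\frac{\partial}{\partial F_i}=\partial_i-\frac{\partial_i\psi}{1+\partial_0\psi}\,\partial_0 .$$

Comparing $\psi=t_0t_i$ with $\psi=0$ gives $dt_i(b_i)=0$. Comparing $\psi=t_i$ with $\psi=0$ gives $dt_i(B_i\partial_0)=0$. The coordinates are arbitrary, so $b_i=0$ and $B_i$ is scalar. Its trace is zero, so $\Delta=0$, a contradiction. Hence $g_{1,n}=\mathrm{id}$ on $V$ for large $n$. ∎

**Lemma A.8.** *Under Assumption 2.2, $S_n=T$ on $M$ for all large $n$.*

*Proof.* By hyperbolicity, $\mathrm{Per}$ is finite. Let $K_n$ be the closure of $\{S_n\ne T\}$. By Lemma A.7, $K_n$ eventually lies in any given neighborhood of $\mathrm{Per}$. Suppose that $K_n\ne\emptyset$ along a subsequence.

*An extreme point of $K_n$.* Near $\mathrm{Per}$, let $\mathcal V=|x^u|^2-|x^s|^2$, using the unstable and stable components in charts with adapted norms. This function vanishes on $\mathrm{Per}$ and has no other critical points. It satisfies $\mathcal V\circ T>\mathcal V$ at nearby points outside $\mathrm{Per}$.

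The set $K_n$ has nonempty interior. So $\mathcal V$ is negative somewhere on $K_n$, or positive somewhere on $TK_n$. Replacing $(S_n,T,\mathcal V,K_n)$ by $(S_n^{-1},T^{-1},-\mathcal V,TK_n)$ only reverses the order of the delay coordinates. We may therefore assume that $\mathcal V|_{K_n}$ has a negative minimum, attained at $x_n$.

Pass to a subsequence on which $x_n\to z\in\mathrm{Per}$ and $d\mathcal V(x_n)/|d\mathcal V(x_n)|\to\nu$. By minimality, $T^{-i}x_n\notin K_n$ for $1\le i\le d$. Also, $S_n=T$ on $\{\mathcal V\le\mathcal V(x_n)\}$ near $x_n$.

*Suitable observables.* Put

$$F=(F_0,\dots,F_{d-1})=(y\circ T^{2-d},\dots,y,\ y\circ T),$$

and define $F^n$ in the same way from $S_n$. Call $y$ *good* if $F$ is injective on $\mathrm{Per}$, $DF(z)$ is invertible, and $\nu,dF_0(z),\dots,dF_{d-2}(z)$ are independent. Good observables form a $C^1$-open set. We check that it is nonempty.

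Let $p$ be the minimal period of $z$, and let $A=DT^p(z)$. The covectors $dF_0(z),\dots,dF_{p-1}(z)$ can be prescribed freely, and $dF_{i+p}(z)=dF_i(z)A$. Given $k\le d$ and a covector $\xi$, we can therefore make the first $k$ covectors a permutation of $\xi,\xi A,\dots,\xi A^{k-1}$.

Since $A$ has distinct eigenvalues, it has a cyclic covector $\xi$. The choice $k=d$ satisfies the second condition. Write $\nu=\xi\,\pi(A)$ for a polynomial $\pi$ of degree less than $d$. Replacing $\xi$ by a suitable $\xi A^{-m}$ makes this degree exactly $d-1$. The choice $k=d-1$ then satisfies the third condition.

Each of these two conditions is the non-vanishing of a polynomial, so they can hold together. The first condition holds whenever $y$ separates the points of $\mathrm{Per}$.

*Continuation across $x_n$.* Fix a good $y=y_j$ and take $n$ large. We have $F^n\#\mu=F\#\mu$. Moreover, $F^n\to F$ uniformly, and $F^n=F$ outside shrinking neighborhoods of $\mathrm{Per}$. Since $F$ separates the points of $\mathrm{Per}$, subtracting the common part of the two measures gives

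$$F^n\#(\mu|_W)=F\#(\mu|_W)$$

for a fixed small ball $W$ about $z$ on which $F$ is a diffeomorphism.

Thus $\tilde g=F^{-1}\circ F^n$ is a measure-preserving $C^1$ map of $W$, equal to the identity near the boundary. As in Lemma A.6, it has no critical points. It has degree one, so it is a diffeomorphism with Jacobian one.

Near $x_n$ we have $S_n^{-i}=T^{-i}$ for $0\le i\le d-2$. There, $\tilde g$ preserves $F_0,\dots,F_{d-2}$, and it is the identity on $\{\mathcal V\le\mathcal V(x_n)\}$. Complete $F_0,\dots,F_{d-2}$ to coordinates in which $\mu$ is Lebesgue measure. Near $x_n$, the map $\tilde g$ acts by a translation on each line in the last coordinate direction.

For large $n$, the choice of $\nu$ makes these lines transverse to the level set of $\mathcal V$ at $x_n$. The translations therefore vanish. Hence $y\circ S_n=y\circ T$ near $x_n$.

Since the good observables form a nonempty open set, some $d$ good terms of the sequence are local coordinates at $Tz$. Applying the conclusion to each gives $S_n=T$ near $x_n$. This contradicts $x_n\in K_n$. ∎

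*Proof of Theorem 3.2.* If no $L$ works, we can choose the sequence $S_n$ so that every term differs from $T$ somewhere on $K$. For compact $K\subseteq M\setminus\mathrm{Per}$, this contradicts Lemma A.7 applied to a finite cover of $K$. For $K=M$ under Assumption 2.2, it contradicts Lemma A.8. ∎
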